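# REDUCTION OF CONSTRAINTS BY NESTED BALLS

Claude

*Autonomous unpublished manuscript*

Throughout, $X, Y_1, Y_2, Z$ denote real Banach spaces, and the orders in $Y_1, Y_2$ are given by convex cones. On an open set $D\subset X$ we are given continuously Fréchet differentiable maps $f, G_1, G_2, H$ with values in $\mathbb R, Y_1, Y_2, Z$, respectively. We compare the problem

$$f(x)\to\inf,\quad G_1(x)\leqslant 0,\quad G_2(x)\leqslant 0,\quad H(x)=0 \tag{1}$$

with the reduced problem

$$f(x)\to\inf,\quad G_1(x)=0,\quad G_2(x)\leqslant 0,\quad H(x)=0. \tag{2}$$

Fix $x_0\in D$ with $G_1(x_0)=0$ and $G_2(x_0)=0$. The Kuhn–Tucker condition at $x_0$ says that, for some $\varphi_1\in Y_1^*$, $\varphi_2\in Y_2^*$, $\psi\in Z^*$ with $\varphi_1,\varphi_2\geqslant 0$, the Lagrangian

$$\Lambda=f+\varphi_1\circ G_1+\varphi_2\circ G_2+\psi\circ H\quad\text{satisfies}\quad \Lambda'(x_0)=0. \tag{3}$$

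Rolewicz ([8], Theorem 1; for finite dimensions see [7]) showed that (1) reduces to (2) near $x_0$ if (3) holds, $\varphi_1$ is uniformly positive, and the differential of the constraints at $x_0$ is surjective. His proof rests on two nonlinear results: the Ljusternik theorem [5], in a form uniform over nearby level sets, and a theorem on intersections of multifunctions [6].

The purpose of this note is to give a short proof which quotes neither of them. We attach to each point a ball whose radius is the error in the equations to be solved, and observe that one linear correction leads to a ball inside it, at most half as large. This inclusion keeps the corrections in the domain, makes them converge and bounds their sum. It also supplies the required neighbourhood by an explicit formula.

Only two standard facts are used. The first is the *open mapping theorem*: if $A$ is a continuous linear surjection between Banach spaces, there is a $C>0$ such that each equation $Ah=w$ has a solution with $\|h\|\leqslant C\|w\|$. The second is the *mean value inequality*: a map whose differential has norm at most $c$ on an open ball is $c$-Lipschitz on that ball.

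**THEOREM 1** (Rolewicz [8]). *In the above setting assume* (3), *and assume that $\varphi_1$ is uniformly positive, that is, for some $L>0$,*

$$\|z\|\leqslant L\varphi_1(z)\quad\text{whenever } z\in Y_1,\ z\geqslant 0. \tag{4}$$

*Assume also that the differential of $F=(G_1,G_2,H)$ at $x_0$ maps $X$ onto $Y=Y_1\times Y_2\times Z$.*

*Then $x_0$ has arbitrarily small open neighbourhoods $Q$ with the following property. To every $x\in Q$ there corresponds an $\hat x\in Q$ such that*

$$G_1(\hat x)=0,\quad G_2(\hat x)=G_2(x),\quad H(\hat x)=H(x), \tag{5}$$

*and, provided $G_1(x)\leqslant 0$,*

$$f(x)-f(\hat x)\geqslant\frac{1}{2L}\|G_1(x)\|. \tag{6}$$

*In particular, if $x$ is admissible for* (1), *then $\hat x$ is admissible for* (2) *and $f(x)\geqslant f(\hat x)$, with strict inequality when $G_1(x)\neq 0$.*

*Proof.* Give $Y$ the sum norm and write $A=F'(x_0)$. Multiplying the norm of $X$ by a positive constant affects neither the hypotheses nor the conclusion. So, by the open mapping theorem, we may suppose that

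$$\text{each equation } Ah=w,\ w\in Y,\ \text{has a solution with } \|h\|\leqslant\tfrac12\|w\|. \tag{7}$$

The differentials of $F-A$ and $\Lambda$ are continuous and vanish at $x_0$. By the mean value inequality, on every open ball $U\subset D$ with centre $x_0$ and sufficiently small radius $r$,

$$F-A\ \text{ is $1$-Lipschitz},\qquad \Lambda\ \text{ is $\tfrac1{2L}$-Lipschitz}. \tag{8}$$

Take such a ball and put

$$Q=\{x\in U\colon\ \|x-x_0\|+\|G_1(x)\|<r\}. \tag{9}$$

This is an open set containing $x_0$.

Fix $x\in Q$ and let $y=\big(0,G_2(x),H(x)\big)$. For $u\in U$ let $B(u)$ be the closed ball with centre $u$ and radius $\rho(u)=\|y-F(u)\|$. Since $\rho(x)=\|G_1(x)\|$, formula (9) gives $B(x)\subset U$.

Suppose that $B(u)\subset U$. By (7), choose $h$ with $Ah=y-F(u)$ and $\|h\|\leqslant\frac12\rho(u)$. Then $u+h\in B(u)\subset U$, and (8) yields

$$\rho(u+h)=\|F(u)+Ah-F(u+h)\|\leqslant\|h\|\leqslant\tfrac12\rho(u). \tag{10}$$

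The centre has moved by at most half the radius, and the radius has been at least halved. Hence $B(u+h)\subset B(u)$.

Repeating this step from $u=x$, we get nested closed balls with radii tending to $0$. As $X$ is complete, their centres converge to a point $\hat x\in B(x)\subset U$, and $\rho(\hat x)=0$ by continuity. This is (5). Moreover $\hat x\in Q$, because $\hat x\in U$ and $G_1(\hat x)=0$.

Finally, let $G_1(x)\leqslant 0$. Using (5), and then (4), (8) and $\|x-\hat x\|\leqslant\rho(x)=\|G_1(x)\|$, we obtain

$$f(x)-f(\hat x)=\varphi_1\big(-G_1(x)\big)+\Lambda(x)-\Lambda(\hat x)\geqslant\frac1L\|G_1(x)\|-\frac1{2L}\|G_1(x)\|,$$

which is (6). ∎

The last sentence of Theorem 1 is the assertion of [8]. Admissibility of $x$ is left implicit there, and Example 1 below shows that the condition $G_1(x)\leqslant 0$ cannot be omitted.

The closing comparison of Lagrangians is taken from [8]. The correction $u\mapsto u+h$ is the classical one of Ljusternik [5] and Graves [2]. Working with the balls contained in a given open set goes back to Milyutin (see [1]), and the resulting inequality $\|h\|+\rho(u+h)\leqslant\rho(u)$ is of the kind used in Ioffe's regularity criterion ([3], Theorem 3.1). What this note adds is the choice (9) and the arrangement of the argument around it. The set $Q$ consists of the points whose initial ball lies in $U$, and the ball of $\hat x$ is a single point. Thus $\hat x\in Q$ is automatic, and the intersection theorem, together with the three successive neighbourhoods of [8], is no longer needed.

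A related result in complete metric spaces was derived from Ekeland's principle by Lewis and Tian ([4], Theorem 2.6). It assumes a lower bound for the slope of the objective off the smaller set, and it does not give the equalities (5).

Since $Q$ can be taken arbitrarily small, we also recover the equivalence of the two problems (cf. [8], Corollary 1).

**COROLLARY 1.** *Under the assumptions of Theorem* 1, *let $H(x_0)=0$. Then $x_0$ is a local solution of* (1) *exactly when it is a local solution of* (2).

*Proof.* Points admissible for (2) are admissible for (1), which gives one implication. For the other, choose $Q$ inside a neighbourhood on which $x_0$ solves (2). If $x\in Q$ is admissible for (1), then $f(x)\geqslant f(\hat x)\geqslant f(x_0)$. ∎

We end with two examples. The first explains why $Q$ is not simply taken to be a ball.

**EXAMPLE 1.** Take the Euclidean plane for $X$, with $Y_1=Y_2=\mathbb R$, $Z=\{0\}$, $x_0=0$ and

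$$f(s,t)=-s,\quad G_1(s,t)=s,\quad G_2(s,t)=s+t.$$

The assumptions of Theorem 1 hold with $\varphi_1(z)=z$ and $\varphi_2=0$. For $x=(s,t)$, condition (5) forces $\hat x=(0,s+t)$. The admissible point $x=(-\frac23r,-\frac23r)$ has norm less than $r$, whereas $\|\hat x\|=\frac43r$. So no Euclidean ball centred at $x_0$ can serve as $Q$. Also, $f(x)<f(\hat x)$ whenever $G_1(x)=s>0$.

The second example shows that completeness is needed for more than (7), so the passage to the limit in the proof is essential.

**EXAMPLE 2.** Let $P$ be the incomplete space of real polynomials in $\tau\in[0,1]$, with the supremum norm and the pointwise order. Take $X=\mathbb R\times P$, $Y_1=\mathbb R$, $Y_2=P$, $Z=\{0\}$, $x_0=0$ and

$$f(s,p)=-s,\quad G_1(s,p)=s,\quad G_2(s,p)=p+p^2+s\tau.$$

These maps are continuously differentiable, and (3) and (4) hold with $\varphi_1(z)=z$ and $\varphi_2=0$. The differential $(s,p)\mapsto(s,p+s\tau)$ of $(G_1,G_2)$ at $x_0$ has a bounded inverse, so (7) holds after rescaling. The points $x=(-a,0)$, $a>0$, are admissible and come arbitrarily close to $x_0$. For them (5) requires $\hat x=(0,p)$ with $p+p^2=-a\tau$. This is impossible, since $p+p^2$ is constant or has even degree.
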